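# Nanson's Cut Is Asymptotically Optimal among Recursive Borda Rankings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Background:** Under Condorcet noise with imperfect experts, sorting $m$ items by Borda score misorders $\Omega(m^{3/2})$ pairs in expectation, although $O(m)$ is possible. Several classical voting rules cut the set of items and then recompute the scores.

**Objectives and Research Questions:** How much of the gap can such recursion close? Where should the cuts be made, and how should heterogeneous experts be weighted?

**Methods:** We analyze rules that reuse the same votes at every level. We control the resulting dependence by counting the possible histories of the recursion.

**Results:** Fix a panel of imperfect experts and a constant-sum score that favors the better item on average, such as Borda. Cutting at the average score, as Nanson did, and recursing on both parts gives expected Kendall-tau distance $(v/2+o(1))\,m\log_2 m$, where $v$ is an explicit variance. No other choice of cuts improves the leading constant, even with knowledge of the true ranking. We also prove a non-asymptotic upper bound that allows the panel to vary with $m$.

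**Conclusions:** Recursion improves Borda from order at least $m^{3/2}$ to order $m\log m$, and no further. The maximum likelihood weights can lose an arbitrarily large factor in the leading constant.

## CCS CONCEPTS

• **Information systems** → *Rank aggregation*; • **Theory of computation** → *Sorting and searching*.

## KEYWORDS

Social Choice Theory, Nanson's Rule, Noisy Sorting, Heterogeneous Experts

## 1 INTRODUCTION

Consider a league of $m$ teams in which every pair plays once, and the better team wins with probability $p\in(1/2,1)$. The number of wins of a team has noise of order $\sqrt m$, so the standings often confuse teams that are $\sqrt m$ places apart. Most of this noise comes from games against much stronger or much weaker opponents. One remedy is to cut the table in two and count only the games inside each part. This can be repeated without playing any new games.

*Recursive scoring.* Nanson [16] proposed to elect a winner by repeatedly discarding the items whose Borda score is at most the average. If the discarded items are processed in the same way, the result is a full ranking, which we call the *Nanson ranking*. Baldwin [1] discards one item at a time instead. Goto and Nakada [9] study Borda elimination rules axiomatically, and characterize the Condorcet-consistent ones. We ask how close the rankings produced by recursive cuts are to a ground truth.

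*Heterogeneous experts.* When expert $i$ is correct with probability $p_i$, a single pair is best decided with the *Grofman weights* $q_i^*=\ln\frac{p_i}{1-p_i}$ [10]. Berend and Kontorovich [2] bound the error of that decision in terms of $\Phi=\sum_i q_i^*(p_i-\frac12)$. Kabla and Meir [11] show that the Kemeny rule with these weights returns the most likely ranking.

### 1.1 Known Bounds on the Distance

Our starting point is the work of Kabla and Meir [11] on *item sum-scoring* rules, a class that includes Borda and Copeland. For a fixed panel of imperfect experts, they bound the expected Kendall-tau distance of every non-reversed rule in the class between $\Omega(m^{3/2})$ and $O(m^{3/2}\sqrt{\log m})$. They also prove $O(m\log m)$ for the NP-hard Kemeny rule, and $\Omega(m)$ for all rules. Their scores are computed only once.

*Noisy sorting.* The case of one expert with accuracy $\frac12+\gamma$ was studied by Braverman and Mossel [4], whose algorithm runs in polynomial time with an exponent that depends on $\gamma$. Geissmann et al. [7, 8] obtain distance $O(m)$ much faster when the comparisons are sufficiently accurate. Kunisky et al. [14] show that Borda has distance $o(m^2)$ when $\gamma\gg m^{-1/2}$.

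Mao et al. [15] prove that the minimax rate is $\min\{m/\gamma^2,m^2\}$ for $\gamma$ bounded away from $\frac12$. Their efficient algorithm loses a factor $\log m\log\log m$, and its analysis needs constant $\gamma$ and fresh samples at each stage. They leave sampling without replacement unresolved. Pilliat et al. [17] treat a more general model under Poisson sampling, up to polylogarithmic factors.

Recomputing scores in shrinking neighborhoods is a known algorithmic idea [7, 13, 15]. Those algorithms use tuned windows or thresholds. Nanson's cut has no parameter, and its mistakes are never repaired.

### 1.2 Our Contribution

All our results concern scores that are *constant-sum* and *non-reversed* (Section 2.1).

We first bound the distance of the Nanson ranking for every panel and every $m$ (Theorem 1). For Borda with one expert, the bound is $O(\gamma^{-2}m\log(2+\gamma^2m))$. This is within one logarithmic factor of the minimax rate for all $m^{-1/2}\le\gamma\le\frac14$, and the rule takes $O(m^2)$ time. We know of no earlier polynomial-time method with this guarantee when each pair is compared once.

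The proof uses the principle that a choice with a short description cannot overfit [3, 6]. Here a cut with error $c$ has a description of length $O(1+\sqrt c)$, which yields a bound on the error in terms of itself.

Our main contribution is an exact answer for a fixed panel of imperfect experts. The Nanson ranking has distance $(v/2+o(1))\,m\log_2m$ (Theorem 4). Every recursive rule with the same score has at least this distance, whatever the number and location of its cuts (Theorem 5). For one expert, $v=p(1-p)/(2p-1)^2$.

Finally, we show that cutting off one item at a time leaves the distance at $\Omega(m^{3/2})$, and we find the weights and the score that minimize $v$.

## 2 PRELIMINARIES

The items are $I=\{1,\dots,m\}$. For the analysis, we name them so that the true ranking $L^*$ is $1\succ2\succ\dots\succ m$. We write $[t]=\{1,\dots,t\}$ and $(a,b]=\{a+1,\dots,b\}$. A pair is *inverted* in a ranking if its worse item comes first. The Kendall-tau distance $d_{KT}$ of the ranking from $L^*$ is the number of inverted pairs.

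*The Condorcet noise model.* Each of $n$ experts votes on every pair. The vote of expert $i$ is correct with probability $p_i\in(0,1)$, and all votes are independent. Given weights $q_i$ with sum $W$, let $w(x,y)$ be the total weight of the experts who prefer $x$ to $y$. For a rule $g$, let $D(g)$ be the expectation of $d_{KT}$. Our bounds hold for every true ranking.

### 2.1 Voting Rules

*Scores.* As in [11], a function $V$ awards $V(w(x,y))$ points to $x$ for its comparison with $y$. Let $\mu_+$ be the expected award when $x$ is the better item, and $\mu_-$ the expected award when it is the worse one. We always assume that $V$ is:

- *non-reversed*: $\mu_+>\mu_-$; and
- *constant-sum*: $V(w)+V(W-w)$ does not depend on $w$.

Borda, with $V(w)=w$, is constant-sum. So is Copeland with half a point for a draw. Tideman's score is not.

An increasing affine change of $V$ affects none of our rules, so we normalize $\mu_+=1$ and $\mu_-=0$. Define the noise by
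$$\eta_{xy}=V(w(x,y))-\mathbb 1_{\{x<y\}}\quad(x\ne y),\qquad \eta_{xx}=0.$$
Then $\eta_{yx}=-\eta_{xy}$, and the variables $\eta_{xy}$ with $x<y$ are i.i.d. with mean zero. Denote their variance by $v$, and let $B$ bound their absolute value. We have $v>0$, since every pattern of votes is possible and $\mu_+\ne\mu_-$.

The score of $x$ within a set $A$ is
$$f_A(x)=\beta_A(x)+\eta(x,A),\qquad \beta_A(x)=|\{y\in A:y>x\}|,\qquad \eta(x,A)=\sum_{y\in A}\eta_{xy}.$$
The average score of the items in $A$ is exactly $(|A|-1)/2$.

*Recursive rules.* A *recursive rule* starts with the block $I$. It sorts each block $A$ of at least two items by decreasing $f_A$, and cuts the list into two or more nonempty consecutive parts. These *children* keep their order in the output, and each is processed in the same way. Cuts and tie-breaking may depend on anything, including $L^*$. Examples are:

- **Sorting by score** cuts $I$ into singletons.
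- **Iterated winner** cuts off the first item of each block.
- **Baldwin's order** cuts off the last item of each block.
- **The Nanson ranking** ($NR$) sends items above the average to an upper child, and items below it to a lower child. Items at the average may go either way, provided that both children are nonempty.

Scores can be updated by subtracting each comparison when its two items are separated. Thus $NR$ takes $O(m^2)$ operations once the values $w(x,y)$ are known.

*Crossing numbers.* Let $P_t$ be the set of the first $t$ items of the output, and let $h_t=|P_t\setminus[t]|$. Then $|P_t\triangle[t]|=2h_t$ and $|h_{t+1}-h_t|\le1$. If $\pi(x)$ is the output position of $x$, the Diaconis–Graham inequality [5] gives
$$2\sum_t h_t=\sum_x|\pi(x)-x|\le2d_{KT}.\tag{1}$$

*Constants.* Hidden constants in Section 3 are absolute. In Section 4 and its appendices they may depend on the panel and on $V$.

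## 3 AN UPPER BOUND FOR EVERY PANEL

**Theorem 1.** *Suppose that $\sigma\ge1$ and $E[e^{\theta\eta_{xy}}]\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. Then*
$$D(NR)=O\big(\sigma^2m\log(2+m/\sigma^2)\big).$$

We begin with one split. Let a set $A$ of $s$ items be split into an upper part $U$ and a lower part $A\setminus U$. Put $d(x)=\beta_A(x)-(s-1)/2$. The set $M$ of *misplaced* items consists of those with $d(x)>0$ outside $U$, and those with $d(x)<0$ in $U$. Define
$$c_1=\sum_{x\in M}|d(x)|,\qquad c_2=\sum_{x\in M}d(x)^2.$$

**Lemma 2.**

*(a) The split separates at most $c_1$ inverted pairs.*

*(b) $c_1^{3/2}\le2c_2$, and $|U|^2+|A\setminus U|^2\le s^2/2+16c_1+1$.*

*(c) For fixed $A$, we have $\sum_{U\subseteq A}e^{-4\sqrt{c_1}-6}\le1$.*

*(d) For fixed $A$ and $U$, the probability that the scores $f_A$ allow $NR$ to make this split is at most $\exp(-c_2/(2\sigma^2s))$.*

The proof is in Appendix A.

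*Proof of Theorem 1.* We may assume $\sigma^2\le m/2$, since otherwise $d_{KT}\le\sigma^2m$. Let $J=\lfloor\log_2(m/\sigma^2)\rfloor$. Pad the recursion by splitting a block of at most one item into itself and an empty block, so that depth $j$ has exactly $2^j$ blocks. Summing over the nonempty blocks at depth $j$, define
$$C_j=\sum_Ac_1(A),\qquad E_j=\sum_A\frac{c_2(A)}{|A|},\qquad Z_j=\sum_A|A|^2.$$
Let $H_j$ be the sum of $4\sqrt{c_1(A)}+6$ over all blocks at depths $0,\dots,j$.

A *history* specifies the splits at depths $0,\dots,j$, and so determines $E_j$ and $H_j$. By Lemma 2(c) and induction, the sum of $e^{-H_j}$ over all histories is at most 1.

The blocks at depth $j$ of a fixed history are disjoint, so their internal votes are independent. By Lemma 2(d), the history occurs with probability at most $e^{-E_j/(2\sigma^2)}$. A union bound over histories and depths shows that, except with probability $Je^{-\sqrt m}$,
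$$E_j\le2\sigma^2(H_j+\sqrt m)\qquad\text{for all }j<J.\tag{2}$$

Assume (2), and let $K=\max\{1,\max_{j<J}C_j/(\sigma^2m)\}$. We show that $K=O(1)$.

For $j<J$, Cauchy–Schwarz and $2^j\le m$ give
$$H_j\le\sum_{i\le j}\big(4\sqrt{2^iC_i}+6\cdot2^i\big)=O\big(\sqrt{2^jK\sigma^2m}\big).$$
Hence $E_j^2=O(2^jK\sigma^6m)$.

Lemma 2(b) gives $Z_{j+1}\le Z_j/2+17K\sigma^2m$. For $j\le J$ we therefore have
$$Z_j\le m^2/2^j+34K\sigma^2m\le35Km^2/2^j.$$

By Hölder's inequality and Lemma 2(b), every family $\mathcal A$ of nonempty blocks at depth $j$ satisfies
$$\Big(\sum_{A\in\mathcal A}c_1(A)\Big)^3\le\Big(\sum_{A\in\mathcal A}\frac{c_1(A)^{3/2}}{|A|}\Big)^2\sum_{A\in\mathcal A}|A|^2\le4E_j^2\sum_{A\in\mathcal A}|A|^2.\tag{3}$$
Taking all blocks gives $C_j^3=O(K^2\sigma^6m^3)$ for every $j<J$. Thus $K^3=O(K^2)$, so $K=O(1)$. We have shown that (2) implies
$$C_j=O(\sigma^2m),\qquad E_j^2=O(2^j\sigma^6m),\qquad Z_j\le m^2/2^j+O(\sigma^2m),\tag{4}$$
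where the first two bounds hold for $j<J$ and the last for $j\le J$.

An inverted pair is either separated at a depth below $J$, or lies in one block at depth $J$. Therefore
$$d_{KT}\le\sum_{j<J}C_j+Z_J=O(\sigma^2mJ).$$
The failure of (2) adds at most $m^2Je^{-\sqrt m}=O(1)$ to the expectation. □

**Corollary 3.** *Use Borda scores with Grofman weights, and suppose $\varphi=\min\{1,\Phi\}>0$. Then $D(NR)=O\big(\frac m\varphi\log(2+\varphi m)\big)$.*

*Proof.* Experts with $p_i=\frac12$ have weight zero and can be ignored. The Kearns–Saul inequality [12], used similarly in [2], states that a centered Bernoulli($p_i$) variable $\xi$ satisfies
$$E[e^{\theta\xi}]\le\exp\big(\theta^2(2p_i-1)/(4q_i^*)\big).$$
The moment generating function of the centered $w(x,y)$ is thus at most $e^{\theta^2\Phi/2}$. Before normalization, $\mu_+-\mu_-=2\Phi$. So Theorem 1 applies with $\sigma^2=\max\{1,1/(4\Phi)\}$. □

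## 4 HOW CLOSE CAN RECURSION GET?

We now fix the panel, the weights and $V$, and let $m\to\infty$.

**Theorem 4.** $D(NR)=\big(\frac v2+o(1)\big)\,m\log_2m$.

**Theorem 5.** *For every $\delta>0$, with probability $1-o(1)$, all outputs of all recursive rules with score $V$ satisfy $d_{KT}\ge(\frac v2-\delta)\,m\log_2m$. In particular, $D(g)\ge(1-o(1))D(NR)$ for every such rule $g$.*

The idea is that a cut in a block of size $s$ costs about $vs/2$ inversions wherever it is made, as long as it is not close to an end. A cut provides at most one bit per item about the output position, and a balanced cut attains this. The proof must deal with blocks that depend on the noise, and with long sequences of cuts close to an end.

### 4.1 The cost of one cut

Fix $\epsilon\in(0,1/4)$. A block or an interval is *large* if its size is at least $m^\epsilon$. Let $G$ be the standard normal distribution function, and put
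$$\lambda=(\ln m)^{1/4},\qquad R=\ln^4m.$$
An item $x$ is *calm* if $|\eta(x,\Lambda)|\le\lambda\sqrt{vs}$ for all $1\le s\le m$ and all intervals $\Lambda\subseteq I\cap[x-2s,x+2s]$.

**Lemma 6.** *With probability $1-o(1)$, the noise is* typical, *meaning that:*

*(T1) $|\eta(x,\Lambda)|\le s^{0.51}$ for every item $x$ and every large interval $\Lambda$ of size $s$.*

*(T2) For every such $\Lambda$, every interval $X\subseteq\Lambda$ with $|X|\ge s^{1/3}$, and every real $z$, the fraction of $x\in X$ with $\eta(x,\Lambda)\le z\sqrt{vs}$ is within $s^{-1/7}$ of $G(z)$.*

*(T3) For every integer $Q\in[m^{\epsilon/2},m]$ and every set $F$ of at most $Q$ items, at most $\sqrt Q$ items $x$ have $|\eta(x,F)|>Q^{0.8}$.*

*(T4) All but $o(m)$ items are calm.*

Lemmas 7–9 are deterministic. **They assume typical noise, a run of a recursive rule with $d_{KT}\le m\ln^2m$, and sufficiently large $m$.** Their error terms are uniform over all such runs and all blocks.

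Let $Q_t=\max\{h_t,\lceil m^{\epsilon/2}\rceil\}$. We say that $t$ *disturbs* the item $x$ if
$$|\eta(x,P_t)-\eta(x,[t])|>2Q_t^{0.8}.$$
An output position $i$ is *regular* if:

- $\sum_{t\in X}h_t\le R|X|$ for every interval $X\subseteq\{0,\dots,m\}$ that contains $i$; and
- the item $x$ placed at $i$ is calm, is disturbed by no $t$, and satisfies $|x-i|\le R$.

A block is *good* if it is large and occupies at least one regular position. If a block occupies the positions $\Lambda=(a,b]$, then its set of items is $A=P_b\setminus P_a$. In a run without errors we would have $A=\Lambda$. The next lemma compares the two sets.

**Lemma 7.**

*(a) All but $o(m)$ positions are regular.*

*(b) If $i$ is regular, then $h_t\le2R+\sqrt{2R(|t-i|+1)}$ for all $t$.*

*(c) Let $A$ be a good block of size $s$ that occupies $\Lambda=(a,b]$. Then $|A\triangle\Lambda|\le4s^{0.51}$, and $|\eta(x,A)|\le s^{0.52}$ for all $x$. At most $s^{0.26}$ items are disturbed by $a$ or $b$, and every other item satisfies*
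$$|\eta(x,A)-\eta(x,\Lambda)|\le s^{0.41}.\tag{5}$$

Lemmas 6 and 7 are proved in Appendix B.

**Lemma 8.** *Let $A$ be a good block of size $s$ that occupies $\Lambda=(a,b]$. Suppose it is cut after position $t$, where $\min\{t-a,b-t\}\ge s^{0.9}$. Then this cut separates $(1+o(1))\,vs/2$ inverted pairs of $A$. Both items of every such pair lie in $X=\{x:|x-t|\le s^{0.53}\}$.*

*Proof.* Let $\tau$ be the lowest score above the cut. Without noise, the $(t-a)$-th largest score in $A$ would be $b-t$. So Lemma 7(c) gives $|\tau-(b-t)|\le s^{0.52}$.

The function $\beta_A$ is nonincreasing, and $\beta_A(x)=b-x+O(s^{0.51})$ for $x\in\Lambda$. Hence the items of $A$ that precede $X$ score more than $\tau$, and those that follow $X$ score less than $\tau$. This proves the last claim.

An item of $X\setminus A$ is placed outside $(a,b]$. It therefore belongs to $P_u\triangle[u]$ for at least $s^{0.9}/2$ values of $u\in\{a,\dots,b\}$. As $A$ is good, $\sum_{u=a}^bh_u\le R(s+1)$. Thus $|X\setminus A|\le s^{0.11}$.

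It follows that $\beta_A(x)=\kappa-x+O(s^{0.11})$ on $X$, for a number $\kappa=b+O(s^{0.51})$. Put $t^*=\kappa-\tau=t+O(s^{0.52})$. By (5), all but $O(s^{0.26})$ exceptional items of $X$ belong to $A$ and satisfy
$$f_A(x)-\tau=\eta(x,\Lambda)-(x-t^*)+O(s^{0.41}).$$

Write $u_x=(x-t^*)/\sqrt{vs}$. Divide $X$ into intervals of sizes between $s^{1/3}$ and $3s^{1/3}$, and apply (T2) to each. Up to the exceptional items, a fraction $G(u_x)+O(s^{-0.09})$ of the interval containing $x$ goes below the cut, and the rest goes above it.

Pairs that lie in one interval, or contain an exceptional item, number $O(|X|s^{1/3})$. So the number of pairs $x<y$ with $x$ below the cut and $y$ above it is
$$\sum_{x<y\text{ in }X}G(u_x)G(-u_y)+O\big(|X|^2s^{-0.09}+|X|s^{1/3}\big).$$
The error term is $O(s^{0.97})$.

On the half-plane $u<u'$ we have $G(u)G(-u')\le G(-\max\{|u|,|u'|\})$. The sum divided by $vs$ is therefore a convergent Riemann sum. With independent standard normal variables $\zeta,\zeta'$, its limit is
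$$\iint_{u<u'}G(u)G(-u')\,du\,du'=E\Big[\tfrac12\max\{\zeta'-\zeta,0\}^2\Big]=\frac12.\qquad\square$$

### 4.2 Upper bound

*Proof of the upper bound in Theorem 4.* Take $\sigma=\max\{1,B\}$ in Section 3. Suppose that (2) holds and that the noise is typical. Then $d_{KT}=O(m\log m)$, so Lemmas 7 and 8 apply.

Consider a depth $j$ with $2^j\le m^{1-2\epsilon}$. In a good block of size $s$, Lemma 7(c) places Nanson's cut within $s^{0.52}+1$ of the middle. By Lemma 8, the good blocks at this depth separate at most $(1+o(1))\,vm/2$ inverted pairs in total.

Let $\mathcal A$ consist of the other nonempty blocks at this depth. Its large members occupy only irregular positions, and its remaining members occupy at most $2^jm^\epsilon\le m^{1-\epsilon}$ positions. So their total size is $o(m)$.

Put $s_j=m/2^j$. Summing over all $2^j$ blocks and using (4),
$$\sum_A(|A|-s_j)^2=Z_j-m^2/2^j=O(m).$$
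Every block satisfies $|A|^2\le2s_j|A|+4(|A|-s_j)^2$. Hence $\sum_{A\in\mathcal A}|A|^2=o(m^2/2^j)$. By (3) and (4), the blocks in $\mathcal A$ separate $o(m)$ inverted pairs, uniformly in $j$.

There are at most $2\epsilon\log_2m+1$ other depths below $J$. By (4), each contributes $O(m)$, and so do the pairs left together at depth $J$. Thus
$$d_{KT}\le\big(\tfrac v2+O(\epsilon)+o(1)\big)\,m\log_2m,$$
where the constant in $O(\epsilon)$ does not depend on $\epsilon$.

If (2) holds but the noise is not typical, we still have $d_{KT}=O(m\log m)$. This event adds $o(m\log m)$ to the expectation, and the failure of (2) adds $O(1)$. Now let $\epsilon\to0$. □

### 4.3 Lower bounds

Lemma 8 does not charge for cuts close to an end. We show that such cuts cannot remove a regular position.

**Lemma 9.** *If a large block of size $s$ occupies a regular position $i$, then its child that occupies $i$ has at least $s^{0.9}$ items.*

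*Proof.* Let the block be $A$, with positions $\Lambda$, and suppose that the child is smaller. Then at least $s/3$ positions of $\Lambda$ lie on one side of the child. Assume that they precede it; the other case follows by reversing orders and signs.

Let the child begin at position $t+1$, and put $\ell=\lceil\sqrt s\rceil$. By Lemma 7(b), $h_u\le s^{0.46}$ whenever $|u-t|\le\ell$.

We first find an item with a low score above the cut. By (T2), at least $(G(-2\lambda)-s^{-1/7})\ell=s^{1/2-o(1)}$ items $y\in(t-\ell,t]$ have $\eta(y,\Lambda)\le-2\lambda\sqrt{vs}$. At most $h_{t-\ell}+h_t\le2s^{0.46}$ of them are placed outside $(t-\ell,t]$, and at most $s^{0.26}$ violate (5). So some $y\in A$ above the cut satisfies
$$y>t-\ell,\qquad \eta(y,A)\le-2\lambda\sqrt{vs}+s^{0.41}.$$

Next we find an item $z$ in the child such that
$$z\le t+\ell+R,\qquad \eta(z,A)\ge-\lambda\sqrt{vs}-s^{0.41}.$$

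- If $i\le t+\ell$, take the item placed at $i$. It is calm, undisturbed, and within $R$ of $i$.
- If $i>t+\ell$, the child occupies all of $(t,t+\ell]$. By (T2), at least $\ell/3$ items $z$ of this interval have $\eta(z,\Lambda)\ge0$. As before, one of them is placed in the interval and satisfies (5).

Since $\beta_A(y)-\beta_A(z)\le2\ell+R$ and $\lambda\to\infty$,
$$f_A(z)-f_A(y)\ge\lambda\sqrt{vs}-2\ell-R-2s^{0.41}>0.$$
This contradicts the fact that $y$ is above the cut and $z$ is below it. □

*Proof of Theorem 5.* Assume typical noise and consider any run. If $d_{KT}>m\ln^2m$, we are done. Otherwise, let $r(A)$ be the number of regular positions occupied by a block $A$.

Let $A$ be a good block of size $s$, and suppose that $k$ of its children have $r>0$. By Lemma 9, each of them has size at least $s^{0.9}$. Consider the cuts immediately after the first $k-1$ of these children. They are at distance at least $s^{0.9}$ from each other and from both ends.

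Lemma 8 applies to each of these cuts, with disjoint sets $X$. So $A$ separates at least $(1-o(1))(k-1)\,vs/2$ inverted pairs.

A distribution on $k$ points has entropy at most $\log_2k\le k-1$. Summing over the $k$ children $A'$, we get
$$(k-1)s\ge r(A)\log_2k\ge\sum_{A'}r(A')\log_2\frac{r(A)}{r(A')}.$$

Now add the right-hand side over all good blocks. For each regular position, the logarithms telescope along its chain of blocks, from $I$ to the first block of size below $m^\epsilon$. By Lemma 7(a), the total is at least
$$r(I)\log_2\frac{r(I)}{m^\epsilon}=(1-\epsilon-o(1))\,m\log_2m.$$

Each pair is separated by exactly one block. Hence $d_{KT}\ge(1-\epsilon-o(1))\frac v2m\log_2m$, and it remains to choose $\epsilon$ small enough. This also completes the proof of Theorem 4. □

A standard way to turn a winner into a ranking is to select and remove winners repeatedly. For a sum-scoring winner, this does not escape the lower bound of [11].

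**Proposition 10.** *Both the iterated winner rule and Baldwin's order have $D=\Omega(m^{3/2})$.*

The proof is in Appendix C.

### 4.4 Optimal weights

Theorems 4 and 5 reduce the choice of weights and scores to minimizing $v$. For Borda, the solution is the familiar linear discriminant weighting.

**Proposition 11.** *Suppose that some $p_i\ne\frac12$.*

*(a) For Borda scores, $v$ is minimized exactly by the positive multiples of*
$$q_i=\frac{2p_i-1}{p_i(1-p_i)}=2\sinh q_i^*.$$
*Grofman weights can exceed the minimum by an arbitrarily large factor, already with two experts.*

*(b) Among all weights and all constant-sum non-reversed scores, $v$ is minimized by Grofman weights with $V(w)=\tanh(w-W/2)$.*

*Proof.* (a) For Borda,
$$v=\frac{\sum_iq_i^2p_i(1-p_i)}{\big(\sum_iq_i(2p_i-1)\big)^2},$$
and Cauchy–Schwarz gives the minimizers. Now take $p_1=2/3$ and $p_2=1-\alpha$, with $\alpha\to0$. Grofman weights give $v=\Omega(1/\ln^2(1/\alpha))$, whereas using only the second expert gives $v=O(\alpha)$.

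(b) For a pair $x\succ y$, let $P(o)$ be the probability of the vote pattern $o\in\{\pm1\}^n$. With Grofman weights,
$$T(o):=\frac{P(o)-P(-o)}{P(o)+P(-o)}=\tanh(w(x,y)-W/2).$$
Any normalized constant-sum score has the form $\frac12+Y(o)$, where $Y$ is odd and $E[Y]=\frac12$. Pairing $o$ with $-o$ shows that $E[Y]=E[TY]$. By Cauchy–Schwarz,
$$v=E[Y^2]-\frac14\ge\frac1{4E[T^2]}-\frac14,$$
with equality when $Y$ is proportional to $T$. □

The table collects the bounds for a fixed panel and a constant-sum non-reversed score.

| | Sorting by score | One item at a time | Nanson | Best recursive rule | Best rule |
|---|---|---|---|---|---|
| UB | $m\sqrt{m\log m}$ (#) | – | $\frac v2m\log_2m$ | $\frac v2m\log_2m$ | $m$ (†) |
| LB | $m\sqrt m$ (#) | $m\sqrt m$ | $\frac v2m\log_2m$ | $\frac v2m\log_2m$ | $m$ (#) |

Entries containing $v$ hold up to a factor $1+o(1)$, and the others up to constants. Entries marked # are from [11], and † follows from [15].

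### 4.5 Open Questions

Theorem 5 relies on cuts being final. A different ranking results from running Nanson's rule to find a winner, removing that winner, and restarting on all remaining items. Theorem 5 does not apply to this rule. Is its expected distance $O(m)$?

We have not treated scores that are not constant-sum. Their variance can depend on the position in the block, so the best cut may move away from the middle.

Our error terms vanish slowly, and the lower bound is for a fixed panel. It remains open whether Corollary 3 is tight when $\Phi$ tends to zero with $m$.

## 5 CONCLUSION

Under Condorcet noise, much of the error of Borda comes from computing the scores only once. For a fixed panel of imperfect experts, recursive cuts at the average reduce the expected distance to $(v/2+o(1))\,m\log_2m$, with no additional votes. No other recursive rule with the same score improves this leading term. Reaching the optimal linear rate therefore requires a rule outside this class.

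## A PROOFS OF SECTION 3

*Proof of Lemma 2.* (a) The number of separated inverted pairs equals the sum of $d$ over the best $|U|$ items of $A$, minus its sum over $U$. This is at most
$$\sum_{x:d(x)>0}d(x)-\sum_{x\in U}d(x)=c_1.$$

(b) Any $k$ positive values of $d$ sum to at least $k^2/2$, and the same holds for the absolute values of $k$ negative ones. Hence $|M|\le2\sqrt{c_1}$. Together with $c_1^2\le|M|c_2$, this gives the first inequality.

Since $\big||U|-s/2\big|\le|M|+\frac12$, we also have
$$|U|^2+|A\setminus U|^2=\frac{s^2}2+2\Big(|U|-\frac s2\Big)^2\le\frac{s^2}2+4|M|^2+1\le\frac{s^2}2+16c_1+1.$$

(c) The set $U$ is determined by $M$ and by the side of the item with $d=0$, if there is one. For an integer $i\ge1$ and $\theta>0$, the number of sets $U$ with $c_1\le i^2$ is therefore at most
$$2e^{\theta i^2}\prod_{k\ge1}\big(1+e^{-\theta(k-1/2)}\big)^2\le2e^{\theta i^2+2/\theta}.$$
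Taking $\theta=\sqrt2/i$ bounds this by $2e^{3i}$, which is also valid for $i=0$. Grouping the sets by $i=\lceil\sqrt{c_1}\rceil$ bounds the required sum by $\sum_{i\ge0}2e^{3i}e^{-4i-2}<1$.

(d) Assume $c_2>0$. The score of $x$ minus the average is $d(x)+\eta(x,A)$. If the split is allowed, every $x\in M$ satisfies $-d(x)\eta(x,A)\ge d(x)^2$. With $a_x=d(x)\mathbb 1_{\{x\in M\}}$, summing gives
$$\sum_{x<y\text{ in }A}(a_y-a_x)\eta_{xy}\ge c_2.$$
The terms are independent, and $\sum_{x<y}(a_y-a_x)^2\le s\sum_xa_x^2=sc_2$. The Chernoff bound gives probability at most $\exp(-c_2/(2\sigma^2s))$. □

## B PROOFS OF SUBSECTION 4.1

We use Hoeffding's inequality in its maximal form. For $k$ independent centered terms bounded by $B$, the probability that some partial sum has absolute value at least $u$ is at most $2\exp(-u^2/(2B^2k))$.

*Proof of Lemma 6.* (T1) For a fixed item and interval, the failure probability is at most $2\exp(-s^{0.02}/(2B^2))$. There are at most $m^3$ choices, and $s\ge m^\epsilon$.

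(T2) It suffices to treat $s^{1/3}\le|X|\le3s^{1/3}$, because longer intervals are disjoint unions of such intervals. The variables $\eta(x,\Lambda\setminus X)$ for $x\in X$ are i.i.d. By the Berry–Esseen theorem, after division by $\sqrt{vs}$ their distribution function is uniformly within $O(s^{-1/2})$ of $G$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical distribution function is uniformly within $s^{-0.15}$ of the true one, except with probability $2\exp(-2s^{1/3-0.3})$. Restoring the omitted terms moves each normalized value by $O(s^{-1/6})$. The total error is below $s^{-1/7}$ for large $m$. A union bound over at most $m^4$ pairs of intervals finishes the argument.

(T3) If the claim fails for $Q$ and $F$, there is a set $U$ of $\lceil\sqrt Q/2\rceil$ items such that
$$\Big|\sum_{x\in U}\eta(x,F)\Big|\ge|U|Q^{0.8}.$$
After pairs inside $U\cap F$ cancel, the sum has at most $|U|Q$ independent terms. For fixed $U$ and $F$, the probability is thus at most $2\exp(-Q^{1.1}/(4B^2))$. There are at most $(m+1)^{2Q}$ choices of $U$ and $F$. Summing over $Q\ge m^{\epsilon/2}$ gives $o(1)$.

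(T4) For $\Lambda\subseteq[x-2s,x+2s]$, the value $\eta(x,\Lambda)$ is a sum or difference of two partial sums running outwards from $x$. Each has at most $2s$ terms. Apply the maximal inequality in both directions, once for each range $2^{k-1}<s\le2^k$. The probability that $x$ is not calm is at most
$$O(\log m)\exp\big(-v\lambda^2/(32B^2)\big)=o(1).$$
Markov's inequality gives (T4). □

*Proof of Lemma 7.* (a) The positions that fail the first condition are covered by intervals $X$ with $\sum_{t\in X}h_t>R|X|$. In a minimal subcover, every point lies in at most two intervals. By (1), there are at most $2d_{KT}/R=o(m)$ such positions.

Also by (1), at most $2d_{KT}/R$ items are displaced by more than $R$. By (T4), $o(m)$ items are not calm.

It remains to count disturbed items. We have
$$\eta(x,P_t)-\eta(x,[t])=\eta(x,P_t\setminus[t])-\eta(x,[t]\setminus P_t),$$
and both sets on the right have size $h_t$. By (T3), $t$ disturbs at most $2\sqrt{Q_t}$ items.

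If $h_t\le m^{0.4\epsilon}/B$, the difference has absolute value at most $2Bh_t\le2Q_t^{0.8}$, so $t$ disturbs no item. Otherwise, $2\sqrt{Q_t}\le h_tm^{-\epsilon/10}$ for large $m$. By (1), at most $m^{-\epsilon/10}d_{KT}=o(m)$ items are disturbed in total.

(b) The interval with endpoints $t$ and $i$ has $k=|t-i|+1$ points. Since $h$ changes by at most one per step, its sum on this interval is at least $h_t\min\{h_t,k\}/2$. By regularity, the sum is at most $Rk$. So $h_t\le2R$ or $h_t^2\le2Rk$.

(c) By (b), $Q_a,Q_b\le s^{0.51}$ for large $m$. Hence
$$|A\triangle\Lambda|\le2h_a+2h_b\le4s^{0.51}.$$
By (T1), $|\eta(x,A)|\le(1+4B)s^{0.51}\le s^{0.52}$.

At most $4s^{0.255}\le s^{0.26}$ items are disturbed by $a$ or $b$. For any other item, $A=P_b\setminus P_a$ gives
$$|\eta(x,A)-\eta(x,\Lambda)|\le2Q_a^{0.8}+2Q_b^{0.8}\le s^{0.41}.\qquad\square$$

## C PROOFS OF SUBSECTION 4.3

*Proof of Proposition 10.* Reversing the order exchanges the two rules, so consider the iterated winner rule. Put $\ell=\lceil\sqrt m\rceil$ and $\Lambda_x=\{x,\dots,m\}$. Call an item $x\le m/2$ *unlucky* if:

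- $\eta(x,\Lambda_x)\le-3\ell$; and
- at least $\ell/4$ items $y\in(x,x+\ell]$ have $\eta(y,\Lambda_x)\ge0$.

By the central limit theorem, the first event has probability bounded away from zero, uniformly in $x\le m/2$. By (T2), the second has probability $1-o(1)$. So the expected number of unlucky items is $\Omega(m)$.

Fix $0<\delta<\min\{1/12,1/(3B)\}$. Suppose that an unlucky $x$ has $|\pi(x)-x|\le\delta\ell$ and $h_{x-1}\le\delta\ell$. The block $A$ from which $x$ is selected satisfies
$$|A\triangle\Lambda_x|\le|\pi(x)-x|+2h_{x-1}\le3\delta\ell<\ell/4.$$
Thus one of the items $y$ above is still in $A$, and
$$f_A(y)-f_A(x)\ge-\ell+3\ell-6B\delta\ell>0.$$
This contradicts the selection of $x$.

Every unlucky item therefore has $|\pi(x)-x|+h_{x-1}>\delta\ell$. By (1), these quantities sum to at most $3d_{KT}$. Taking expectations gives $D=\Omega(m^{3/2})$. □
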